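\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf A Short Proof of the Large-Sample Properties of a Robust Instrumental Variable Estimator for Treatment Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an open-label trial with treatment switching, survival may depend both on the treatment received and on knowledge of the assigned arm. \citet{ying2022} estimated the two effects by a matrix recursion and stated that the estimator is almost surely uniformly consistent and asymptotically Gaussian as a process. We derive both conclusions from one deterministic inequality, which bounds the distance from any curve to a smoothed version of the estimator by the residual of that curve in the recursion. Applied to the true curve, it gives consistency. Applied to the true curve plus a linear correction, it gives weak convergence. The argument covers estimated centering, bounded treatments, ties, and singular design matrices. The original proof uses a bound on generalized inverses that is missing from its list of assumptions. We state this bound explicitly, and show by an example that the theorem is false without it.
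\end{abstract}

\section{Introduction}\label{sec:intro}
Patients in a randomized trial often leave their assigned treatment, and those who do so tend to differ in prognosis from those who stay. Instrumental variable (IV) methods correct for such switching by using the assignment as an instrument. In an open-label trial, however, knowing the assignment may itself change care or behavior, so the exclusion restriction behind these methods is doubtful.

Recursive IV estimators under a structural cumulative survival model were introduced by \citet{martinussen2017} for a point exposure. They were extended to treatment switching by \citet{ying2023} and to switching with competing risks by \citet{li2026}. These recursions are scalar. To dispense with the exclusion restriction, \citet{ying2022} added a second estimating equation, modeled on \citet{tchetgen2021}, and obtained a bivariate recursion involving a Moore--Penrose inverse. Theorem 1 of that paper asserts uniform consistency and weak convergence. Consistency is argued there by contradiction, from Helly's selection theorem and two laws of large numbers that are uniform over a ball of functions of bounded variation. Weak convergence is treated separately, by integration by parts and product integration, in a derivation that the paper describes as heuristic.

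In this paper, we prove both assertions with a single inequality. After smoothing, the estimator is the fixed point $\tilde B$ of a map $\Psi_n$, and for every sample and every curve $b$,
\[
\|\tilde B-b\|\le e^{c}\,\|\Psi_n(b)-b\| .
\]
It is therefore enough to compute the residual at two curves of our own choosing. We never have to extract a subsequence of the estimator, prove that it is tight, or expand the recursion around it. The only empirical processes that occur are indexed by time. The generalized inverse is handled at the outset, by observing that on the relevant set of matrices it is the restriction of a smooth function.

Our statement differs from the printed one in one respect. The proof in \citet{ying2022} bounds the population and sample generalized inverses through a constant $1/\nu$, but no assumption there introduces $\nu$. We record this hypothesis as Assumption~\ref{a:nu}, in a weaker form than is used there. It cannot be omitted, since Proposition~\ref{prp:counter} gives a trial that satisfies every printed assumption and in which almost sure consistency fails.

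The tools we use are classical. The inequality above is the error bound in the fixed point theorem of \citet{weissinger1952}, and is a form of Gronwall's inequality. Applying stability to a corrected solution is a standard way to expand the error of a numerical integrator; see \citet{hairer1984}. In survival analysis, the closest arguments we know are those of \citet{dabrowska2006}, who used Gronwall inequalities for a recursive estimator in transformation models, and of \citet{ryalen2018}, who studied differential equations driven by hazard estimates. In those recursions an increment depends on the current value of the solution, whereas here it also depends on past values and on a matrix whose rank may change. The device of modifying the recursion and removing the modification at the end is taken from \citet{ying2022}.

Section~\ref{sec:pre} gives the notation, model and assumptions. Section~\ref{sec:est} states the theorem, and Section~\ref{sec:counter} gives the counterexample. The appendix discusses identification and contains the proof of the theorem.

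\section{Preliminaries}\label{sec:pre}
We use the following notation.
\begin{itemize}
\item $T>0$ is the event time, $C$ the censoring time, $X=\min(T,C)$, and $\tau<\infty$ the end of the study. Put $N(t)=\mathbf 1(X\le t,\,T\le C)$ and $Y(t)=\mathbf 1(X\ge t)$.
\item $Z\in\{0,1\}$ is the assigned arm, with $0<\P(Z=1)<1$. The treatment $D(t)$ is constant on each interval $[m,m+1)$, $m=0,1,\dots$, and $\bar D(m)$ is its history. Put $A(t)=(D(t),Z)^\top$.
\item $T\{\bar d(m),0,z\}$ is the potential event time under assignment $z$, treatment $\bar d(m)$ through time $m$, and no treatment afterwards. We write $T_0$ for the potential event time with $z=0$ and no treatment at all.
\item $\E_n$ is the average over $n$ independent and identically distributed subjects, and $|\cdot|$ is the Euclidean or operator norm.
\item $\bbD$ is the Banach space of functions on $[0,\tau]$ that have one-sided limits everywhere, with the supremum norm $\|\cdot\|$. Values are vectors or matrices according to context. Step functions are dense in $\bbD$. Put $\|b\|_{s-}=\sup_{u<s}|b(u)|$.
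\end{itemize}

The parameter $B=(B_D,B_Z)^\top$ is defined by the structural cumulative survival model
\begin{equation}\label{eq:model}
\frac{\P[T\{\bar D(m),0,Z\}>t\mid \bar D(m),Z,T\ge m]}{\P[T\{\bar D(m-1),0,z=0\}>t\mid \bar D(m),Z,T\ge m]}
=\exp\Big\{-\int_m^{t\wedge(m+1)}A(m)^\top dB(s)\Big\}
\end{equation}
for $t\ge m$. Assumptions 1--6 are those of \citet{ying2022}, with the same numbering.

\begin{assump}[IV relevance]\label{a:rel}
At each decision time $m\ge1$, $Z\not\perp D(m)\mid T\ge m,\bar D(m-1)$.
\end{assump}
\begin{assump}[IV independence]\label{a:ind}
$Z\perp T_0$.
\end{assump}
\begin{assump}[No interaction]\label{a:int}
$\E\{D(t)\mid Z,T_0\}=\alpha_1(t;Z)+\alpha_2(t;T_0)$.
\end{assump}
\begin{assump}[Independent censoring]\label{a:cens}
$C\perp(T,\bar D(t),Z)$.
\end{assump}

The next assumption concerns the population recursion. Let $\theta_0$ be the finite vector with entries $p=\E Z$ and $\mu_z(m)=\E\{D(m)\mid Z=z\}$, for $z=0,1$ and integers $m\le\tau$. For a general value $\theta$ of this vector and for $b\in\bbD$, put
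\[
H(s,\theta)=(Z-p)\begin{pmatrix}1\\ D(s)-\mu_Z(\lfloor s\rfloor)\end{pmatrix},\qquad
L_sb=\sum_{0\le m<s}A(m)^\top\big[b\{(s\wedge(m+1))-\}-b(m-)\big],
\]
where $b(0-)=b(0)$. Thus $L_sb$ is the integral $\int_0^{s-}A^\top db$, written as a finite sum. With $\dagger$ denoting the Moore--Penrose inverse, define
\begin{equation}\label{eq:pop}
\begin{split}
\bbM(b,s)&=\E\big\{Y(s)e^{L_sb}H(s,\theta_0)A(s)^\top\big\},\\
\Upsilon(b)(t)&=\int_{(0,t]}\bbM(b,s)^\dagger\,\E\big\{e^{L_sb}H(s,\theta_0)\,dN(s)\big\}.
\end{split}
\end{equation}

\begin{assump}[Population equation]\label{a:fix}
$B$ is the continuous solution of $b=\Upsilon(b)$ of least norm at each time.
\end{assump}
\begin{assump}[Boundedness]\label{a:bdd}
The treatment process is bounded by a constant.
\end{assump}

From Assumption~\ref{a:fix} we use only that $B\in\bbD$ and $B=\Upsilon(B)$. The design matrix is printed in \citet{ying2022} as the transpose of the one in \eqref{eq:pop}. We use the orientation that matches the estimating equations; see Appendix~\ref{app:id}. The theorem and the counterexample hold in either orientation, as long as the same one is used in the population and in the sample.

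\section{Estimation}\label{sec:est}
Let $\hat\theta$ be the empirical version of $\theta_0$, with the mean over an empty arm set to zero. Define $\hat\bbM(b,s)$ and $\Upsilon_n$ by replacing $(\E,\theta_0)$ with $(\E_n,\hat\theta)$ in \eqref{eq:pop}. The estimator of \citet{ying2022} is the solution of
\[
\hat B=\Upsilon_n(\hat B).
\]
It starts at zero and jumps only at observed event times, and each jump is determined by the earlier ones. Write $\bbM(s)=\bbM(B,s)$ and $\hat\bbM(s)=\hat\bbM(\hat B,s)$.

\begin{assump}[Bounded generalized inverses]\label{a:nu}
There is $\nu>0$ such that
\begin{enumerate}
\item[(i)] $|\bbM(s)^\dagger|\le1/\nu$ for all $s\in[0,\tau]$;
\item[(ii)] almost surely, for all large $n$, $|\hat\bbM(s)^\dagger|\le1/\nu$ at every event time $s\le\tau$ at which $\rank\hat\bbM(s)>\rank\bbM(s)$.
\end{enumerate}
\end{assump}

Part (i) says that the nonzero singular values of $\bbM(s)$ are at least $\nu$. Part (ii) imposes nothing where $\bbM(s)$ is nonsingular. It also imposes nothing before switching begins, provided $\P(Z=1,X\ge s)>0$, because both matrices then have two equal columns and $\bbM(s)\neq0$. In these cases Assumption~\ref{a:nu} is a condition on the population alone. The original proof uses such bounds without the rank restriction, for the population matrix in its Lipschitz estimate for $\Upsilon$ and for the sample matrix in its Steps 1 and 3.

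\begin{thm}\label{thm:main}
Under model \eqref{eq:model} and Assumptions \ref{a:rel}--\ref{a:nu},
\[
\sup_{t\in[0,\tau]}|\hat B(t)-B(t)|\to0\quad\text{a.s.},
\]
and $\sqrt n(\hat B-B)$ converges weakly, in the supremum norm on $[0,\tau]$, to a tight two-dimensional zero-mean Gaussian process.
\end{thm}

The proof, given in Appendix~\ref{app:proofs}, also yields the linear representation \eqref{eq:linear}. It uses only Assumptions \ref{a:fix}--\ref{a:nu}, and it does not require the event time to have a continuous distribution.

\section{A Counterexample}\label{sec:counter}
The second estimating equation draws its information from the difference between the treatment variances in the two arms. IV relevance does not prevent this difference from being zero.

\begin{prp}\label{prp:counter}
There is a distribution satisfying model \eqref{eq:model}, Assumptions \ref{a:rel}--\ref{a:bdd} and Assumption~\ref{a:nu}(i) for which $\limsup_n\|\hat B-B\|\ge1/9$ almost surely.
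\end{prp}

\begin{proof}
Take $\tau=3/2$, $C=2$, and a single decision at time 1, with $D(t)=0$ before it. Let $D(1)$ be binary, with $p=1/2$, $\mu_1(1)=3/4$ and $\mu_0(1)=1/4$. Let all potential event times equal $T$, where $T-1$ is standard exponential and independent of $(Z,D)$. Then \eqref{eq:model} holds with $B=0$, and Assumptions \ref{a:rel}--\ref{a:cens} and \ref{a:bdd} are immediate. Since $H(s,\theta_0)$ has mean zero and is independent of $N$, we have $\Upsilon(0)=0$, which gives Assumption~\ref{a:fix}. The second row of $\bbM(s)$ vanishes and its $(1,2)$ entry is $\P(T\ge s)/4$, which gives Assumption~\ref{a:nu}(i).

Almost surely, for large $n$, the first event occurs at an untied time $s\in(1,\tau]$. At that time all subjects are at risk and $L_s\hat B=0$. Writing $\hat\mu_z=\hat\mu_z(1)$, we get
\[
\hat\bbM(s)=v_n\begin{pmatrix}d_n&1\\ \kappa_n&0\end{pmatrix},\qquad
\begin{aligned}
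v_n&=\hat p(1-\hat p),\qquad d_n=\hat\mu_1-\hat\mu_0,\\
\kappa_n&=\hat\mu_1(1-\hat\mu_1)-\hat\mu_0(1-\hat\mu_0).
\end{aligned}
\]
Let $Z^c=Z-\hat p$ and $D^c=D(1)-\hat\mu_Z$ refer to the subject who fails. If $\kappa_n\ne0$, the first coordinate of $\hat B(s)$ is $Z^cD^c/(nv_n\kappa_n)$. In the transposed orientation, the second coordinate is $Z^c(1-d_nD^c)/(nv_n\kappa_n)$. Both numerators have absolute value at least $1/8-o(1)$, and $v_n\to1/4$. Hence, for large $n$ with $\kappa_n\neq0$,
\[
\|\hat B\|\ge\frac{1}{3n|\kappa_n|}.
\]

By the delta method, $\sqrt n\,\kappa_n$ has a nondegenerate centered normal limit. So each of the events $\{\kappa_n>0\text{ infinitely often}\}$ and $\{\kappa_n<0\text{ infinitely often}\}$ has probability at least $1/2$, and hence probability one by the Hewitt--Savage zero--one law. Eventually each arm has at least $n/3$ subjects, so that $|\kappa_{n+1}-\kappa_n|\le3/n$. At the infinitely many large $n$ with $\kappa_n>0\ge\kappa_{n+1}$, we then have $0<\kappa_n\le3/n$ and $\|\hat B\|\ge1/9$.
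\end{proof}

\begin{thebibliography}{99}

\bibitem[Dabrowska(2006)]{dabrowska2006}
Dabrowska, D. M. (2006), Estimation in a class of semiparametric transformation models, \emph{IMS Lecture Notes--Monograph Series} \textbf{49}, 131--169.

\bibitem[Hairer and Lubich(1984)]{hairer1984}
Hairer, E. and Lubich, C. (1984), Asymptotic expansions of the global error of fixed-stepsize methods, \emph{Numerische Mathematik} \textbf{45}, 345--360.

\bibitem[Li et~al.(2026)]{li2026}
Li, Y., Deng, Y. and Zhang, B. (2026), Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials, arXiv:2611.11008.

\bibitem[Martinussen et~al.(2017)]{martinussen2017}
Martinussen, T., Vansteelandt, S., Tchetgen Tchetgen, E. J. and Zucker, D. M. (2017), Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models, \emph{Biometrics} \textbf{73}, 1140--1149.

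\bibitem[Ryalen et~al.(2018)]{ryalen2018}
Ryalen, P. C., Stensrud, M. J. and R{\o}ysland, K. (2018), Transforming cumulative hazard estimates, \emph{Biometrika} \textbf{105}, 905--916.

\bibitem[Tchetgen Tchetgen et~al.(2021)]{tchetgen2021}
Tchetgen Tchetgen, E. J., Sun, B. and Walter, S. (2021), The GENIUS approach to robust Mendelian randomization inference, \emph{Statistical Science} \textbf{36}, 443--464.

\bibitem[van der Vaart(1998)]{vaart1998}
van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[van der Vaart and Wellner(1996)]{vaart1996}
van der Vaart, A. W. and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, Springer.

\bibitem[Weissinger(1952)]{weissinger1952}
Weissinger, J. (1952), Zur Theorie und Anwendung des Iterationsverfahrens, \emph{Mathematische Nachrichten} \textbf{8}, 193--212.

\bibitem[Ying(2022)]{ying2022}
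Ying, A. (2022), A robust instrumental variable method accounting for treatment switching in open-label randomized controlled trials, arXiv:2204.13219.

\bibitem[Ying and Tchetgen Tchetgen(2023)]{ying2023}
Ying, A. and Tchetgen Tchetgen, E. J. (2023), Structural cumulative survival models for estimation of treatment effects accounting for treatment switching in randomized experiments, \emph{Biometrics} \textbf{79}, 1597--1609.

\end{thebibliography}

\appendix

\section{Identification}\label{app:id}
This section explains the role of Assumption~\ref{a:fix} and is not needed for the proof. The recursion is motivated by the estimating equations
\begin{equation}\label{eq:ee}
\E\big[e^{L_sB}H(s,\theta_0)\{dN(s)-Y(s)A(s)^\top dB(s)\}\big]=0 .
\end{equation}
The coefficient of $dB(s)$ here is $-\bbM(s)$, which accounts for the orientation in \eqref{eq:pop}. If \eqref{eq:ee} holds, then $\Upsilon(B)(t)=\int_0^t\bbM^\dagger\bbM\,dB$. This equals $B(t)$ when $\bbM$ is nonsingular, and more generally when $dB$ lies in the row space of $\bbM$. On an interval without switching, the latter condition means $dB_D=dB_Z$. Thus $B=\Upsilon(B)$ is a separate hypothesis, both here and in the original theorem. We do not use Proposition~1 of \citet{ying2022}, which concerns \eqref{eq:ee}.

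\section{Proofs}\label{app:proofs}
Throughout, $c$ denotes a finite constant that may change from line to line and depends neither on $n$ nor on the sample. Weak convergence and $o_p$ refer to the supremum norm, with outer probability where needed. We need one deterministic lemma and one probabilistic lemma.

\begin{lem}\label{lem:stab}
Let $F$ be a measure on $(0,\tau]$ of mass at most one, and let $\Psi:\bbD\to\bbD$ satisfy
\begin{equation}\label{eq:volterra}
|\Psi(b)(t)-\Psi(b')(t)|\le c\int_{(0,t]}\|b-b'\|_{s-}\,dF(s)\qquad\text{for all }b,b',t .
\end{equation}
Then the iterate $\Psi^k$ is Lipschitz with constant $c^k/k!$. Moreover, $\Psi$ has a fixed point $b^*$ such that $\|b^*-b\|\le e^c\|\Psi(b)-b\|$ for every $b\in\bbD$.
\end{lem}

\begin{proof}
Iterating \eqref{eq:volterra} gives
\[
\|\Psi^k(b)-\Psi^k(b')\|\le c^k\,F^{\otimes k}\{s_1<\dots<s_k\}\,\|b-b'\|\le\frac{c^k}{k!}\|b-b'\|,
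\]
because the $k!$ strict orderings are disjoint sets of equal measure. Hence
\[
\sum_{k\ge0}\|\Psi^{k+1}(b)-\Psi^k(b)\|\le e^c\|\Psi(b)-b\| .
\]
So $\Psi^k(b)$ converges to a fixed point within this distance of $b$. By the first display, the limit does not depend on $b$.
\end{proof}

Call a process determined by one subject's data \emph{regular} if each of its coordinates is a difference $U_j-V_j$ of nondecreasing processes bounded by a constant. A smooth function $f$ of a regular process $\xi$ is regular. Indeed, $f(\xi)=\{f(\xi)+S\}-S$ with $S=c\sum_j(U_j+V_j)$, and both terms are nondecreasing when $c$ is large. In particular, sums and products of regular processes are regular. Bounded random variables, deterministic functions of bounded variation, $N$ and $Y$ are regular. Hence so are $A$, $H(\cdot,\theta)$, and $s\mapsto L_sb$ for any fixed $b$ of bounded variation.

\begin{lem}\label{lem:clt}
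If $\xi$ is regular, then $\|(\E_n-\E)\xi\|\to0$ almost surely, and $\sqrt n(\E_n-\E)\xi$ converges weakly in $\bbD$ to a tight zero-mean Gaussian process.
\end{lem}

\begin{proof}
Let $U$ be nondecreasing and bounded by a constant. Split $[0,\tau]$ into $O(\eps^{-2})$ points and open intervals $(a,a')$ with $\E U(a'-)-\E U(a+)\le\eps^2$. The brackets $[U(a+),U(a'-)]$ have $L_2$ size $O(\eps)$. Thus the class of all the variables $U_j(t)$ and $V_j(t)$ has $L_2$ bracketing numbers $O(\eps^{-2})$. A class whose $L_2$ bracketing numbers are polynomial in $1/\eps$ is Glivenko--Cantelli and Donsker \citep[Theorems 19.4 and 19.5]{vaart1998}. The limit lies in $\bbD$ because $\bbD$ is closed under uniform convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The proof has four steps.
\begin{enumerate}
\item We smooth the recursion and obtain a stability inequality for its solution $\tilde B$.
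\item We apply the inequality to $B$, which gives consistency.
\item We apply it to $B$ plus a linear correction, which gives weak convergence.
\item We check that $\tilde B=\hat B$ for all large $n$.
\end{enumerate}

\medskip
\noindent{\sc Step 1:} By Assumption~\ref{a:bdd}, $\theta_0$ and $\hat\theta$ lie in a fixed cube, to which we restrict $\theta$, and
\begin{equation}\label{eq:L}
|L_sb|\le c\|b\|_{s-}.
\end{equation}
Choose a constant $R$ that bounds $|L_sb|$, $|\bbM(b,s)|$ and $|\hat\bbM(b,s)|$ whenever $\|b-B\|\le1$. Let $\eta$ be a smooth, compactly supported function equal to $\exp$ on $[-R,R]$.

Let $\cQ$ be the set of $2\times2$ matrices whose nonzero singular values all lie in $[\nu/2,R]$. Its matrices of rank 0, 1 and 2 form three disjoint compact sets, on which $Q^\dagger$ equals
\[
0,\qquad Q^\top/\operatorname{tr}(Q^\top Q),\qquad Q^{-1},
\]
respectively. Each formula is smooth near its own set. Multiplying the formulas by bump functions with disjoint supports and adding, we obtain a smooth, compactly supported map $\rho$ with $\rho(Q)=Q^\dagger$ on $\cQ$.

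For a curve $b\in\bbD$ and a matrix-valued $Q\in\bbD$, define the subject-level processes
\begin{align*}
\phi(\theta,b)(s)&=Y(s)\,\eta(L_sb)\,H(s,\theta)A(s)^\top,\\
\psi(\theta,b,Q)(t)&=N(t)\,\eta(L_Xb)\,\rho\{Q(X)\}H(X,\theta),
\end{align*}
with $\psi=0$ if $X>\tau$. (For the other orientation, transpose $\phi$; nothing else changes.) Their values are smooth functions of $(\theta,L_sb)$ and of $(\theta,L_Xb,Q(X))$. By \eqref{eq:L} and the compact supports of $\eta$ and $\rho$, the maps $\phi$ and $\psi$ into $\bbD$, and their first two Fr\'echet derivatives, are bounded by a constant. The smoothed sample and population maps are
\[
\Psi_n(b)=\E_n\psi\{\hat\theta,b,\E_n\phi(\hat\theta,b)\},\qquad
\Psi(b)=\E\psi\{\theta_0,b,\E\phi(\theta_0,b)\}.
\]
We have $\E\phi(\theta_0,B)=\bbM$, and $\bbM(s)\in\cQ$ by Assumption~\ref{a:nu}(i). Hence Assumption~\ref{a:fix} reads
\begin{equation}\label{eq:truth}
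B=\E\psi(\theta_0,B,\bbM).
\end{equation}

By \eqref{eq:L}, replacing $b$ with $b'$ changes $\eta(L_sb)$ and $\phi(\theta,b)(s)$ by at most $c\|b-b'\|_{s-}$. Since $\rho$ is Lipschitz and all factors are bounded, $\Psi_n$ satisfies \eqref{eq:volterra} with $F=\E_nN$, and $\Psi$ satisfies it with $F=\E N$. By Lemma~\ref{lem:stab}, $\Psi_n$ has a fixed point $\tilde B$, and
\begin{equation}\label{eq:key}
\|\tilde B-b\|\le e^c\,\|\Psi_n(b)-b\|\qquad\text{for every }b\in\bbD .
\end{equation}
This holds for every sample, so $b$ may depend on the data.

\medskip
\noindent{\sc Step 2:} Collect the sampling errors at the true parameter in
\[
\zeta_n=(\zeta_{n1},\zeta_{n2},\zeta_{n3})=\big(\hat\theta-\theta_0,\ (\E_n-\E)\phi(\theta_0,B),\ (\E_n-\E)\psi(\theta_0,B,\bbM)\big).
\]
The process $\psi(\theta_0,B,\bbM)$ is $N$ times a bounded random vector, so it is regular. By \eqref{eq:truth}, $B$ then has bounded variation, so $\phi(\theta_0,B)$ is regular too. The vector $\hat\theta$ is a function of the sample means of $Z$, $ZD(m)$ and $(1-Z)D(m)$, and this function is smooth near their expectations. We apply Lemma~\ref{lem:clt} to these variables and the two processes jointly, and use the delta method for $\hat\theta$. This gives
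\begin{equation}\label{eq:zeta}
\|\zeta_n\|\to0\ \text{ a.s.},\qquad \sqrt n\,\zeta_n\rightsquigarrow\zeta,
\end{equation}
where $\zeta$ is tight, zero-mean and Gaussian. Since $\phi$ and $\psi$ are Lipschitz, \eqref{eq:truth} gives $\|\Psi_n(B)-B\|\le c\|\zeta_n\|$. Taking $b=B$ in \eqref{eq:key}, we obtain
\begin{equation}\label{eq:cons}
\|\tilde B-B\|\le c\|\zeta_n\|\to0\quad\text{a.s.}
\end{equation}

\medskip
\noindent{\sc Step 3:} Let $f$ be $\phi$ or $\psi$, let $x_0$ be $(\theta_0,B)$ or $(\theta_0,B,\bbM)$ accordingly, and let $\dot f$ be the derivative of $f$ at $x_0$. We claim that, whenever $u_n=\sqrt n(x_n-x_0)$ converges weakly to a tight limit,
\begin{equation}\label{eq:taylor}
\E_nf(x_n)=\E_nf(x_0)+(\E\dot f)(x_n-x_0)+o_p(n^{-1/2}).
\end{equation}
Taylor's formula gives this with $\E_n\dot f$ in place of $\E\dot f$ and with remainder $O_p(n^{-1})$. So we must show that $G_nu_n=o_p(1)$, where the linear operator $G_n=\E_n\dot f-\E\dot f$ has norm at most $c$. If the function components of a fixed direction $w$ are step functions, then $\dot fw$ is regular, and $\|G_nw\|\to0$ almost surely by Lemma~\ref{lem:clt}. Such directions are dense. Given $\eps>0$, tightness of the limit and the portmanteau theorem therefore provide finitely many of them, $w_1,\dots,w_k$, such that $\min_j\|u_n-w_j\|<\eps$ with probability at least $1-\eps$ for large $n$. On this event $\|G_nu_n\|\le c\eps+\max_j\|G_nw_j\|$, which proves \eqref{eq:taylor}.

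Now let $h_n=\Lambda\zeta_n$, where $\Lambda$ is a fixed bounded linear map into $\bbD$, to be chosen below. By \eqref{eq:zeta}, and by \eqref{eq:taylor} for $\phi$,
\[
\E_n\phi(\hat\theta,B+h_n)=\bbM+\zeta_{n2}+(\E\dot\phi)(\zeta_{n1},h_n)+o_p(n^{-1/2}).
\]
Thus the argument of $\psi$ in $\Psi_n(B+h_n)$ differs from $(\theta_0,B,\bbM)$ by a bounded linear function of $\zeta_n$ plus $o_p(n^{-1/2})$. We may therefore apply \eqref{eq:taylor} to $\psi$, and with \eqref{eq:truth} we get
\begin{equation}\label{eq:resid}
\Psi_n(B+h_n)=B+J\zeta_n+Kh_n+o_p(n^{-1/2}),
\end{equation}
where $J$ and $K$ are the nonrandom bounded linear maps
\[
J\zeta_n=\zeta_{n3}+(\E\dot\psi)\{\zeta_{n1},0,\zeta_{n2}+(\E\dot\phi)(\zeta_{n1},0)\},\qquad
Kh=(\E\dot\psi)\{0,h,(\E\dot\phi)(0,h)\}.
\]
By the chain rule, $K$ is the derivative of $\Psi$ at $B$. As a limit of difference quotients, it inherits \eqref{eq:volterra} from $\Psi$. Lemma~\ref{lem:stab} gives $\|K^k\|\le c^k/k!$, so $I-K$ has the bounded inverse $\sum_{k\ge0}K^k$.

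Choose $\Lambda=(I-K)^{-1}J$. Then $J\zeta_n+Kh_n=h_n$, and \eqref{eq:resid} says that the residual of $B+h_n$ is $o_p(n^{-1/2})$. Taking $b=B+h_n$ in \eqref{eq:key}, we obtain
\begin{equation}\label{eq:linear}
\sqrt n(\tilde B-B)=(I-K)^{-1}J\sqrt n\,\zeta_n+o_p(1)\rightsquigarrow(I-K)^{-1}J\zeta .
\end{equation}
A bounded linear image of a tight zero-mean Gaussian process is again tight, zero-mean and Gaussian \citep[Section 3.9.2]{vaart1996}.

\medskip
\noindent{\sc Step 4:} By \eqref{eq:cons}, almost surely for all large $n$ we have $\|\tilde B-B\|\le1$. Then $\eta(L_s\tilde B)=e^{L_s\tilde B}$ for every subject, and for large $n$,
\[
\|\hat\bbM(\tilde B,\cdot)-\bbM\|=\|\E_n\phi(\hat\theta,\tilde B)-\E\phi(\theta_0,B)\|\le c\|\zeta_n\|\le\nu/2 .
\]
Fix such an $n$ for which Assumption~\ref{a:nu}(ii) also applies. Both $\hat B$ and $\tilde B$ are right-continuous step functions that start at zero and jump only at event times. Suppose they agree before the event time $s$, so that $\hat\bbM(s)=\hat\bbM(\tilde B,s)$.

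If $\rank\hat\bbM(s)\le\rank\bbM(s)$, then the nonzero singular values of $\hat\bbM(s)$ are at least $\nu/2$, because a perturbation moves each singular value by at most its norm. Otherwise they are at least $\nu$ by Assumption~\ref{a:nu}(ii). In both cases $\hat\bbM(s)\in\cQ$, so $\rho\{\hat\bbM(s)\}=\hat\bbM(s)^\dagger$ and the two jumps at $s$ coincide. By induction over the event times, $\hat B=\tilde B$. Hence \eqref{eq:cons} and \eqref{eq:linear} give the two conclusions for $\hat B$. \qed

\end{document}
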